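# A Short Convergence Proof for Federated Averaging over Fading Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fading makes some client updates in federated learning (FL) much noisier than others. Mu, Shen and Eldar derived aggregation weights that account for this, and stated an $\mathcal O(1/t)$ bound for the resulting parallel stochastic gradient descent (SGD). We give a short, self-contained proof with the same weights, stepsize and constants. Its main step is a factorization that makes all sampling and channel noise proportional to a single quadratic form in the weights. Completing the square gives the weights, and one scalar inequality gives the rate. The published bound needs one correction: it involves only the channel of the current round, and we show by example that it can fail when the channel varies. We prove it as written whenever the current round is the weakest so far, which includes static channels, and with the weakest round in place of the current one otherwise. The same inequality also covers random and arbitrary fading.**

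## I. INTRODUCTION

A server that receives model updates over fading channels must decide how much to trust each of them. Federated averaging (FEDAVG) [2] ignores the channel, so one deep fade can corrupt the global model. Mu, Shen and Eldar [1] proposed closed-form weights that need channel state information only at the receiver. Their main result [1, Theorem 1] says that these weights minimize the drift (noise) term of a per-round bound, and that parallel SGD then converges at an explicit $\mathcal O(1/t)$ rate.

The only proof of this result that we know is the one sketched in [1]. Like earlier analyses of FEDAVG [3], [4], it introduces an auxiliary model sequence. It splits the squared distance to the optimum around that sequence and estimates the two parts separately, which produces two different quadratic forms in the weights. It minimizes one of them through the Karush–Kuhn–Tucker (KKT) conditions and absorbs the other into the stepsize. A recursion must then be solved, and distances converted to function values.

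A second line of work analyzes SGD directly in function values, using smoothness and the inequality of Polyak [5]. The closest results are those of Bottou, Curtis and Nocedal [6, Theorem 4.7] and of Karimi, Nutini and Schmidt [7, Theorem 4]. We borrow their descent step. Our last step is a rearrangement of the induction in [6], where the maximum form of the constant also appears. These theorems take a moment bound on the gradient estimate as a hypothesis, so they leave the channel analysis and the choice of weights to be done. The weights themselves are an instance of classical inverse-variance weighting, known in communications as maximal-ratio combining [8].

In this work, we observe that the variance bound of every received gradient is a client-dependent number times a factor *common to all clients*. Only one quadratic form then remains, and a single identity gives both its minimizer and its minimum. The proof needs no auxiliary sequence, no split of the distance, no KKT conditions and no guessed induction constant. It uses nothing from [1] or [6] as a lemma. We also show that the dependence on time in the published bound is incorrect in general, and we repair it.

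Section II fixes the model. Section III contains the complete proof. Section IV shows that the correction is necessary, and Section V concludes.

## II. SYSTEM MODEL

### A. Distributed SGD

We use the model of [1]. A server and $n$ clients minimize $F:\mathbb R^d\to\mathbb R$, the average of a loss $l(\mathbf x;\xi)$ over a finite dataset. Let $\mathbf x^*$ be the minimizer and $f^*=F(\mathbf x^*)$. In each round, client $i$ draws a local sample $\xi_i$, independently across clients and rounds, and sets $f_i=l(\cdot\,;\xi_i)$. The stochastic gradients satisfy

$$\mathbb E[\nabla f_i(\mathbf x)]=\nabla F(\mathbf x)\ \text{ for all }\mathbf x,\qquad \mathbb E\|\nabla f_i(\mathbf x_t)-\nabla F(\mathbf x_t)\|^2\le\sigma_i^2, \tag{1}$$

where $\sigma_i>0$ and $\mathbf x_t$ is the global model in round $t$.

### B. FEDAVG Pipeline

The initial model $\mathbf x_1$ is fixed, and the number of rounds $T$ may be infinite. In round $t\in[T]$, every client receives $\mathbf x_t$ exactly and uploads $\mathbf s_{i,t}=-\eta_t\nabla f_i(\mathbf x_t)$, where $\eta_t>0$. The server observes this update with additive noise $\mathbf z_{i,t}$ and forms

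$$\mathbf x_{t+1}=\mathbf x_t+\sum_{i\in[n]}p_{i,t}(\mathbf s_{i,t}+\mathbf z_{i,t}). \tag{2}$$

The weights are *feasible* if they are nonnegative and sum to one. Weights and stepsizes may depend on the channels, but not on the samples or the noise.

### C. Communication over Fading Channels

Client $i$ has signal-to-noise ratio $\mathsf{SNR}_{i,t}>0$ in round $t$. Unless stated otherwise, we condition on all channels. After power normalization and equalization, the vectors $\mathbf z_{i,t}$ have mean zero, are independent of one another and of the samples, and satisfy

$$\mathbb E\|\mathbf z_{i,t}\|^2=\frac{\mathbb E\|\mathbf s_{i,t}\|^2}{\mathsf{SNR}_{i,t}}. \tag{3}$$

As in [1, Eqs. (9) and (17)], this is the total variance of the noise vector.

## III. OPTIMAL AGGREGATION AND ITS CONVERGENCE

**Definition 1** *The loss is $L$-smooth if $\|\nabla l(\mathbf x;\xi)-\nabla l(\mathbf y;\xi)\|\le L\|\mathbf x-\mathbf y\|$ for all $\mathbf x,\mathbf y,\xi$.*

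**Definition 2** *The loss is $\mu$-strongly convex, with $\mu>0$, if $\langle\nabla l(\mathbf x;\xi)-\nabla l(\mathbf y;\xi),\mathbf x-\mathbf y\rangle\ge\mu\|\mathbf x-\mathbf y\|^2$ for all $\mathbf x,\mathbf y,\xi$.*

We assume both throughout, so $\kappa\triangleq L/\mu\ge1$. The average $F$ inherits both properties, and integration along a segment gives

$$\frac\mu2\|\mathbf v\|^2\le F(\mathbf x+\mathbf v)-F(\mathbf x)-\langle\nabla F(\mathbf x),\mathbf v\rangle\le\frac L2\|\mathbf v\|^2. \tag{4}$$

Minimizing the resulting lower bound on $F(\mathbf x+\mathbf v)$ over $\mathbf v$ gives Polyak's inequality

$$\|\nabla F(\mathbf x)\|^2\ge2\mu\,(F(\mathbf x)-f^*). \tag{5}$$

Write $\delta_t=\mathbb E[F(\mathbf x_t)]-f^*$ and $G_t=\mathbb E\|\nabla F(\mathbf x_t)\|^2$. The channel constants of [1] are

$$\begin{aligned}
R_{i,t}&=\frac{\mathsf{SNR}_{i,t}}{\sigma_i^2(1+\mathsf{SNR}_{i,t})}, & R_t&=\sum_{i\in[n]}R_{i,t},\\
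B_t&=\min_{i\in[n]}\sigma_i^2(1+\mathsf{SNR}_{i,t}), & \alpha_t&=2\kappa^2\Big(1+\frac1{B_tR_t}\Big)-1 .
\end{aligned} \tag{6}$$

In [1], $\alpha_t$ is written as a constant $\alpha$, and its formula includes a maximum with $1$ that is redundant because $\kappa\ge1$. The drift term in [1, Eq. (18)] is $\eta_t^2Q_t$, where

$$Q_t\triangleq\sum_{i\in[n]}\frac{p_{i,t}^2}{R_{i,t}}.$$

Theorem 1 of [1] makes two assertions. First, the weights $p^*_{i,t}=R_{i,t}/R_t$ minimize the drift. Second, with these weights and $\eta_t=\frac{2}{\mu(t+\alpha)}$,

$$\delta_t\le\frac{L}{2(t+\alpha)}\left(\frac4{\mu^2R_t}+(1+\alpha)\|\mathbf x_1-\mathbf x^*\|^2\right). \tag{7}$$

We begin with a per-round bound.

**Proposition 1** *For any feasible weights and any stepsize,*

$$\delta_{t+1}\le\delta_t-\eta_tG_t+\frac{L\eta_t^2}{2}\left(G_t+\Big(1+\frac{G_t}{B_t}\Big)Q_t\right). \tag{8}$$

The weights enter (8) only through $Q_t$. Minimizing the drift therefore minimizes the entire bound.

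*Proof.* By (2), $\mathbf x_{t+1}-\mathbf x_t=-\eta_t\big(\nabla F(\mathbf x_t)+\sum_ip_{i,t}\mathbf e_i\big)$, where $\mathbf e_i=\nabla f_i(\mathbf x_t)-\nabla F(\mathbf x_t)-\mathbf z_{i,t}/\eta_t$. Given $\mathbf x_t$, the errors $\mathbf e_i$ are independent and have mean zero. By (1) and (3),

$$\mathbb E\|\mathbf e_i\|^2\le\sigma_i^2+\frac{\sigma_i^2+G_t}{\mathsf{SNR}_{i,t}}
=\frac1{R_{i,t}}\left(1+\frac{G_t}{\sigma_i^2(1+\mathsf{SNR}_{i,t})}\right)
\le\frac1{R_{i,t}}\Big(1+\frac{G_t}{B_t}\Big). \tag{9}$$

Apply the upper bound in (4) with $\mathbf x=\mathbf x_t$ and $\mathbf v=\mathbf x_{t+1}-\mathbf x_t$, and take expectations. All cross terms involving the errors vanish, and (8) follows. ∎

**Proposition 2** *Among all real weights that sum to one, $Q_t$ is uniquely minimized by the feasible weights $p^*_{i,t}=R_{i,t}/R_t$, and the minimum is $1/R_t$.*

*Proof.* Expanding the square and using $\sum_ip_{i,t}=1$ gives

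$$\sum_{i\in[n]}\frac{(p_{i,t}-p^*_{i,t})^2}{R_{i,t}}=Q_t-\frac2{R_t}+\frac1{R_t}=Q_t-\frac1{R_t}.\qquad∎ \tag{10}$$

This is the first assertion of [1, Theorem 1]. We now prove the second.

**Theorem 1** *Use the drift-minimizing weights $p^*_{i,t}$ and the stepsize $\eta_t=\frac2{\mu(t+\alpha)}$, where $\alpha\ge\alpha_t$ for all $t\in[T]$. Then, for all $t\in[T]$,*

$$\mathbb E[F(\mathbf x_t)]-f^*\le\frac{L}{2(t+\alpha)}\max\left\{\frac{4}{\mu^2\min_{s\le t}R_s},\ (1+\alpha)\|\mathbf x_1-\mathbf x^*\|^2\right\}. \tag{11}$$

*In particular, (7) holds whenever $R_t=\min_{s\le t}R_s$. For static channels, it holds for every $t\ge1$ with exactly the $\alpha$ of [1].*

The bound has a maximum where (7) has a sum. The minimum over past rounds is the correction: the model $\mathbf x_t$ is computed before round $t$, so a good channel in that round cannot improve it. Section IV shows that (7) can fail without the correction.

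*Proof.* Since $t+\alpha\ge1+\alpha_t$ and $\kappa\ge1$,

$$L\eta_t\Big(1+\frac1{B_tR_t}\Big)\le1, \tag{12}$$

and in particular $\mu\eta_t\le1$. Put $Q_t=1/R_t$ in (8), then use (12) and (5):

$$\begin{aligned}
\delta_{t+1}&\le\delta_t-\frac{\eta_t}2G_t+\frac{L\eta_t^2}{2R_t}
\le(1-\mu\eta_t)\,\delta_t+\frac{\mu\eta_t}2\cdot\frac{L\eta_t}{\mu R_t}\\
&\le\Big(1-\frac{\mu\eta_t}2\Big)\max\Big\{\delta_t,\ \frac{L\eta_t}{\mu R_t}\Big\}.
\end{aligned} \tag{13}$$

With $u=t+\alpha$, we have $\mu\eta_t/2=1/u$ and $(u+1)(1-1/u)\le u$. Hence

$$(t+1+\alpha)\,\delta_{t+1}\le\max\Big\{(t+\alpha)\,\delta_t,\ \frac{2L}{\mu^2R_t}\Big\}. \tag{14}$$

Iterating (14) gives (11), because $\delta_1\le\frac L2\|\mathbf x_1-\mathbf x^*\|^2$ by (4) at $\mathbf x^*$. ∎

This completes the proof of the main result. The argument also works with $\kappa$ in place of $\kappa^2$ in (6), which permits larger steps.

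Under Rayleigh fading, $\alpha_t$ is unbounded and $\min_{s\le t}R_s$ tends to zero, so other ways of handling a varying channel are of interest. Inequality (13) used only (12), and it gives three of them with little extra work.

**Corollary 1** *Use the weights $p^*_{i,t}$.*

*(a) (Offset recomputed in each round.) Let $\eta_t=\frac2{\mu(t+\alpha_t)}$, and let $\alpha\ge\alpha_t$ for all $t\in[T]$. Then (11) holds with $R_s$ replaced by $R_s\frac{s+\alpha_s}{s+\alpha}$.*

*(b) (Random fading.) Suppose the channels are independent and identically distributed (IID) across rounds, with $\mathbb E[1/R_t]<\infty$. Let $\alpha=\mathbb E[\alpha_t]$ and $\eta_t=\frac2{\mu(t+\alpha)}$. Then (7) holds for every $t$ once both sides are averaged over the channels.*

*(c) (Arbitrary fading.) Let $S_1\ge2\kappa\sup_t(R_t+1/B_t)$; the choice $S_1=2\kappa\sum_i\sigma_i^{-2}$ always qualifies. Set $S_{t+1}=S_t+R_t$ and $\eta_t=\frac{2R_t}{\mu S_t}$. Then, for every $t$,*

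$$\mathbb E[F(\mathbf x_t)]-f^*\le\frac L{2S_t}\max\Big\{\frac4{\mu^2},\ S_1\|\mathbf x_1-\mathbf x^*\|^2\Big\}. \tag{15}$$

For static channels, each part recovers the stepsize of [1] and the bound (7); in (c), take $S_1=(1+\alpha)R_1$. Part (c) needs no bound on the depth of the fades. Under IID fading, $S_t/t\to\mathbb E[R_1]>0$ almost surely, so (15) is an $\mathcal O(1/t)$ rate for almost every channel realization.

Adapting the stepsize to known noise levels was studied by Song, Chaudhuri and Sarwate [9]. The rule in (c) has the same form as that of Levy [10], who uses inverse squared gradient norms where we use $R_t$.

*Proof.* (a) Condition (12) still holds, and $1-\mu\eta_t/2\le1-\frac1{t+\alpha}$. Multiplying (13) by $t+1+\alpha$ gives (14) with $R_t\frac{t+\alpha_t}{t+\alpha}$ in place of $R_t$.

(b) The mean $\alpha$ is finite because $B_t\ge\min_i\sigma_i^2$. With $Q_t=1/R_t$, the outer parenthesis in (8) equals $\big(1+\frac1{B_tR_t}\big)G_t+\frac1{R_t}$. Both $\delta_t$ and $G_t$ depend only on earlier channels. Averaging (8) therefore replaces $\delta_t$, $G_t$, $\frac1{B_tR_t}$ and $\frac1{R_t}$ by their means. These stay finite by induction, since (4) with $\mathbf v=-\nabla F(\mathbf x)/L$ gives $G_t\le2L\delta_t$. As $\alpha_t$ is affine in $\frac1{B_tR_t}$, steps (12)–(14) apply unchanged to the means.

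(c) Summing $R_{i,t}+\frac1{\sigma_i^2(1+\mathsf{SNR}_{i,t})}=\sigma_i^{-2}$ over $i$ gives $R_t+1/B_t\le\sum_i\sigma_i^{-2}$, which justifies the stated choice of $S_1$. The left side of (12) equals $2\kappa(R_t+1/B_t)/S_t\le1$. Since $(S_t+R_t)(1-R_t/S_t)\le S_t$, (13) gives $S_{t+1}\delta_{t+1}\le\max\{S_t\delta_t,\,2L/\mu^2\}$. Iterating proves (15). ∎

## IV. COUNTEREXAMPLES AND TIGHTNESS

### A. Setup

Take $d=1$ and $l(x;\xi)=\frac12(x-\xi)^2$. Client $i$ holds two data points, with values $\pm\sigma_i$, and samples them uniformly. Then $L=\mu=1$, $x^*=0$, and (1) holds with equality. Writing $\Delta_t=\mathbb E[x_t^2]$, we have $\delta_t=\Delta_t/2$.

**Proposition 3** *In this problem, for $x_1\ne0$, any feasible weights and any stepsizes,*

$$\Delta_t\ge\Big(x_1^{-2}+\sum_{s<t}R_s\Big)^{-1}. \tag{16}$$

This is the familiar addition of precisions from linear estimation.

*Proof.* We have $x_{t+1}=(1-\eta_t)x_t-\eta_t\sum_ip_{i,t}e_i$. The first inequality in (9) is now an equality, so $\mathbb E[e_i^2]\ge1/R_{i,t}$. By Proposition 2 and the Cauchy–Schwarz inequality,

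$$\Delta_{t+1}\ge(1-\eta_t)^2\Delta_t+\frac{\eta_t^2}{R_t}\ge\frac1{1/\Delta_t+R_t}.$$

Thus $\Delta_t$ stays positive and $1/\Delta_{t+1}\le1/\Delta_t+R_t$. Summing gives (16). ∎

### B. Results

In this problem, (7) reads

$$\Delta_T\le\frac{4/R_T+(1+\alpha)x_1^2}{T+\alpha}.$$

**The uncorrected bound fails with one client.** Let $n=1$, $\sigma_1=1$, $x_1=1/10$ and $T=10^4$. Let the SNR be $1/9$ before round $T$ and $1$ in round $T$. Then $(R_t,\alpha_t)=(1/10,\,19)$ for $t<T$, and $(R_T,\alpha_T)=(1/2,\,3)$. For any $\alpha\in[3,19]$, (7) would give $\Delta_T\le8.2\times10^{-4}<1/1200$. However, (16) gives $\Delta_T>1/1100$ for every choice of stepsizes.

**It can fail even when $\alpha_t$ is constant.** Let $n=101$, $\sigma_1^2=1/10$, and $\sigma_i=1$ for $i\ge2$. Take $x_1=1/20$, $T=200$, and the following channels.

| Round | $\mathsf{SNR}_{1,t}$ | $\mathsf{SNR}_{i,t}$, $i\ge2$ | $R_t$ | $B_t$ | $\alpha_t$ |
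|---|---|---|---|---|---|
| $t<T$ | $9$ | $1/9$ | $19$ | $1$ | $21/19$ |
| $t=T$ | $1$ | $9$ | $95$ | $1/5$ | $21/19$ |

Here $\alpha$ is unambiguous. Bound (7) would give $\Delta_T\le9/38210<1/4245$, whereas (16) gives $\Delta_T\ge1/(400+19\cdot199)=1/4181$.

**The bound for arbitrary fading is tight within a factor of four.** Take $x_1^2=4/S_1$. For every channel sequence, the stepsize of Corollary 1(c) achieves $\Delta_t\le4/S_t$. By (16), no choice of weights and stepsizes achieves less than $1/S_t$.

## V. CONCLUSION

The convergence theorem of Mu, Shen and Eldar reduces to three short computations: the variance factorization (9), the completed square (10), and the scalar inequality (13). They give the published weights for every channel, and the published bound whenever the current round is the weakest so far. For general time-varying channels the published bound is false, and the same computations give valid versions that reduce to it in the static case.
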